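\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title[Chaos of FoReL in General Routing Networks]{Chaos of Follow-the-Regularized-Leader in General Routing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which single-commodity non-atomic routing games with an interior equilibrium force Follow-the-Regularized-Leader (FoReL) dynamics into chaos when the costs are scaled up. The network, the continuous increasing costs and the strictly convex regularizer are arbitrary. If the game is a series of single edges and balanced pairs of paths, then some regularizer avoids chaos at every scale. In every other game, \emph{every} regularizer produces, at all large scales, periodic orbits of all periods, Li-Yorke chaos and topological entropy at least $\log\frac{1+\sqrt5}{2}$. This constant is optimal. For two links with linear costs we find the optimal entropy bound for each equilibrium split, and for many links we show that the entropy grows at least linearly with their number. Lastly, for entropic regularizers, Li-Yorke chaos persists when a nondegenerate equilibrium leaves some edges unused.
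\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a continuum of agents who repeatedly travel from a source to a sink of a network. The cost of an edge grows with its load. After each round the agents redistribute themselves among the paths by Follow-the-Regularized-Leader (FoReL): they minimize the accumulated cost, weighted by a learning rate, plus a convex regularizer. When the learning rate is fixed and the demand or the scale of costs grows, their reactions become stronger and the equilibrium can lose stability.

For Multiplicative Weights Update (MWU), which is FoReL with the Shannon regularizer, this leads to chaos \cite{PPP,CFMP21,CFMP20}. The paper \cite{CFMP20} includes extensions to many parallel links and to polynomial costs. Bielawski, Chotibut, Falniowski, Kosiorowski, Misiurewicz and Piliouras \cite{source} showed that the phenomenon is not special to MWU. Their main theorem treats two parallel links with linear costs and a steep, symmetric, $\mathcal C^2$ regularizer. Unless the links are identical, large demand gives periodic orbits of all periods, Li-Yorke chaos and positive topological entropy. Later work has dealt with memory loss \cite{memory}, adaptive learning rates \cite{adaptive}, heterogeneous populations \cite{hetero}, attractors and invariant measures of MWU \cite{rotations,natural}, and examples with the Euclidean regularizer \cite{paradoxes}.

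As far as we know, the existing proofs of chaos for FoReL in non-atomic routing concern parallel links and rest on a reduction to an interval map. A general network, or even three links with a general regularizer, offers no such reduction. \textit{Which networks and costs force chaos whatever regularizer the agents use? How much entropy is unavoidable?}

{\bf Our model \& results.} We allow any network with one source and one sink, any continuous strictly increasing costs, and any strictly convex regularizer. The regularizer need not be smooth, steep or symmetric. Suppose that the Nash flow uses every edge. The vertices common to all paths cut the network into blocks. We call a block balanced if it is a single edge, or a pair of paths whose costs satisfy one linear identity. For affine costs this identity says that the equilibrium splits evenly.

Our main result, Theorem \ref{main}, is a dichotomy. \textit{One unbalanced block is enough to make every regularizer chaotic at all large scales}, with orbits of all periods, an uncountable scrambled set, and entropy at least $\log\varphi$, where $\varphi=\frac{1+\sqrt5}2$. With $k$ unbalanced blocks the entropy is asymptotically at least $k\log\varphi$, which is optimal. If all blocks are balanced, a suitable regularizer has zero entropy at every scale. The main theorem of \cite{source} follows by taking two linear links. Section \ref{s:unused} treats equilibria with unused edges, under additional regularity assumptions.

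We also sharpen \cite{source} in its own setting (Section \ref{s:entropy}). The least limiting entropy that a regularizer can achieve is $\log 2$ if the equilibrium split is irrational. If the split has denominator $q$, it is $\log\lambda_q$, where $\lambda_q^{-1}+\dots+\lambda_q^{-(q-1)}=1$. In both cases MWU attains the minimum.

The proof has two parts. In Section \ref{s:loops} we show that FoReL shadows any concatenation of certain closed sequences of best responses. This is in the spirit of snap-back repellers \cite{Marotto}, anti-integrable limits \cite{AA} and covering relations \cite{ZG}; Minty's parametrization of a monotone graph \cite{Minty} lets us work without derivatives. In Section \ref{s:tolls} we find such a sequence by subsidizing, and then tolling, the edge that is cheapest to close. The key inequality is a relative of the no-gain property of resistor networks \cite{Wolaver} and of the ripple theorem for network flows \cite{GV}.

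\section{Model}\label{s:model}

Let $G$ be a finite directed multigraph with edge set $E$, a source $s$ and a sink $t\ne s$. A \emph{path} is a simple directed path from $s$ to $t$. We assume that every edge and vertex lies on a path. We write $\one_P,\one_e\in\mathbb R^E$ for indicator vectors and $\ri$ for the relative interior. Let $\Delta$ be the simplex of distributions on paths. A distribution $p$ induces the \emph{flow} $x(p)=\sum_Pp_P\one_P$, and the flows form a polytope $X$.

{\bf Costs and equilibrium.} Each edge has a continuous, strictly increasing cost $c_e\colon[0,1]\to[0,\infty)$. The vector $c(x)=(c_e(x_e))_{e\in E}$ satisfies
\begin{equation}\label{mono}
\langle c(x)-c(x'),x-x'\rangle>0\qquad\text{for }x\neq x'.
\end{equation}
The best responses to $z\in\mathbb R^E$ form the face $\BR(z)=\argmin_{x\in X}\langle z,x\rangle$. The \emph{Nash flow} is the unique $b\in X$ with $b\in\BR(c(b))$. It minimizes the potential $\Phi(x)=\sum_e\int_0^{x_e}c_e$.

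Let $G_b$ be the subnetwork of edges with $b_e>0$. At $b$, each of these edges has positive cost and lies on a cheapest path, so the distance from $s$ increases along it by exactly its cost. Hence $G_b$ is acyclic and all its paths are cheapest. We call $b$ \emph{interior} if $G_b=G$. In that case $X$ consists of all nonnegative unit $s$--$t$ flows, and $\ri X$ of the positive ones.

{\bf Blocks.} In an acyclic network, the vertices lying on all paths cut the network into \emph{blocks} joined in series. Its flow polytope is the product of the flow polytopes of the blocks.

\begin{definition}
A block is \emph{balanced} if it is a single edge, or if it consists of two internally disjoint paths $P,P'$ with
\begin{equation}\label{balance}
\sum_{e\in P}\big(c_e(0)+c_e(1)\big)=\sum_{e\in P'}\big(c_e(0)+c_e(1)\big).
\end{equation}
All other blocks are \emph{unbalanced}.
\end{definition}

In particular, a block with three or more paths is unbalanced for all costs.

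\subsection{Learning in networks with FoReL}

A \emph{regularizer} is a lower semicontinuous convex function $R\colon\Delta\to(-\infty,\infty]$ that is finite on $\ri\Delta$ and strictly convex where it is finite. This includes the regularizers of \cite{source}, extended to the endpoints by their limits, and also the squared Euclidean norm. In round $n$ the flow is $x_n=x(p_n)$, where
\begin{equation}\label{forel}
p_n=\argmin_{p\in\Delta}\Big(\Big\langle y_0+a\sum_{j<n}c(x_j),\,x(p)\Big\rangle+R(p)\Big).
\end{equation}
The vector $y_0\in\mathbb R^E$ is the initial condition. The parameter $a>0$ is the product of the learning rate $\varepsilon$ and the scale of costs. For linear costs and total demand $N$ we have $a=N\varepsilon$.

\section{The map generated by FoReL}\label{s:map}

Let $H=b+V$ be the affine hull of $X$, where $V$ is a linear subspace. Let $\pi$ be the orthogonal projection onto $V$, and put $v=\pi\circ c$. Inequality \eqref{mono} also holds for $v$ on $X$. The function
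\[
r(x)=\min\{R(p):x(p)=x\}
\]
is lower semicontinuous, convex, finite on $\ri X=x(\ri\Delta)$, and strictly convex where finite. For $y\in V$ define
\[
Q(y)=\argmin_{x\in X}\big(\langle y,x\rangle+r(x)\big),\qquad F_a(y)=y+a\,v(Q(y)).
\]
Only $\pi y_0$ matters in \eqref{forel}, so we take $y_0\in V$. Then $x_n=Q(F_a^n(y_0))$. We call this sequence of flows a \emph{trajectory}.

For two links with costs $(1-b)x$ and $bx$, we identify a flow with its first coordinate and $y$ with $u=y_1-y_2$. Then $F_a(u)=u+a(Q(u)-b)$. For the regularizers of \cite{source}, $Q$ is a homeomorphism conjugating $F_a$ to the map $f_{a,b}$ of that paper on $(0,1)$.

The maps $z\mapsto Q(az)$ have a discontinuous limit as $a\to\infty$. A change of variables removes this difficulty. For $w\in H$, let $\Pi(w)$ be the nearest point of $X$, and let
\[
\Pi_a(w)=\argmin_{x\in X}\Big(\tfrac12|x-w|^2+\tfrac1a r(x)\Big).
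\]

\begin{lemma}\label{prox}
The maps $Q$ and $\Pi_a$ are continuous. Moreover:
\begin{enumerate}[i)]
\item $Q\big(a(\Pi_a(w)-w)\big)=\Pi_a(w)$ for all $w\in H$;
\item $\Pi_a\to\Pi$ uniformly on compact sets as $a\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By lower semicontinuity, limits of minimizers are minimizers. Since $X$ is compact and the minimizers are unique, this gives continuity.

For (i), compare $x=\Pi_a(w)$ with $x+\tau(x'-x)$, use convexity of $r$, and let $\tau\to0^+$. We obtain $a\langle x-w,x'-x\rangle+r(x')-r(x)\ge0$ for all $x'\in X$.

For (ii), let $a_i\to\infty$, $w_i\to w$ and $\Pi_{a_i}(w_i)\to x$. As $r$ is bounded below and finite on $\ri X$, comparison with any $x'\in\ri X$ gives $|x-w|\le|x'-w|$. Thus $x=\Pi(w)$, and (ii) follows by compactness.
\end{proof}

\section{Notions of chaos}

We ask that chaos be visible in the flows, since $Q$ need not be injective.

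\begin{definition}
Two sequences $(x_n),(x_n')$ in a metric space form a \emph{Li-Yorke pair} if $\liminf\dist(x_n,x_n')=0$ and $\limsup\dist(x_n,x_n')>0$. A family of sequences is \emph{scrambled} if any two distinct members form a Li-Yorke pair. FoReL is \emph{Li-Yorke chaotic} if it has an uncountable scrambled family of trajectories.
\end{definition}

By $h(F_a)$ we denote the supremum of the topological entropies of $F_a$ on compact invariant sets. In the setting of \cite{source} it equals $h(f_{a,b})$, because there all interior orbits enter one compact invariant interval. Periods are always minimal periods. Besides standard fixed point theorems and the variational principle, we use three known results.

\begin{theorem}\label{known}
\leavevmode
\begin{enumerate}[i)]
\item \cite{BGKM} A continuous surjection of a compact metric space with positive topological entropy has an uncountable scrambled family of orbits.
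\item \cite{Coppel} If a continuous self-map of a compact interval has no point of period two, then every orbit converges to a fixed point.
\item \cite{MS} A continuous piecewise monotone self-map $f$ of a compact interval satisfies $h(f)=\max\{0,\limsup_n\frac1n\log\operatorname{Var}f^n\}$.
\end{enumerate}
\end{theorem}

\section{Best-response loops}\label{s:loops}

In this section $b$ is interior, so $v(b)=0$.

\begin{definition}
A sequence of flows $(x_0,\dots,x_{\ell-1})$ is a \emph{loop} of length $\ell$ if the sums $z_j=\sum_{i<j}v(x_i)$ satisfy
\[
x_j\in\ri\BR(z_j)\quad\text{for }0\le j<\ell,\qquad\text{and}\qquad z_\ell=0.
\]
\end{definition}

Thus all paths are tied at the beginning and at the end, and in each round the agents spread over exactly those paths that have been cheapest so far. The sequence $(b)$ is a loop, and a concatenation of loops is a loop.

Define $A,B\colon H\to V$ by
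\[
A(w)=\Pi(w)-w,\qquad B(w)=A(w)+v(\Pi(w)).
\]
By Lemma \ref{prox}, the equation $B(w_n)=A(w_{n+1})$ is the formal limit of FoReL as $a\to\infty$. We show that near loops it stays solvable under perturbations.

\begin{lemma}\label{shadow}
Let $\mathcal L$ be a finite set of loops and $\nu>0$. To each position $j$ of each loop one can attach a closed ball $U\subset H$, with $|\Pi(w)-x_j|\le\nu/2$ on $U$, so that the following holds for some $\delta>0$.

Let $U_0,U_1,\dots$ be the balls read along an infinite concatenation of loops from $\mathcal L$, and let $\rho_n\colon\prod_iU_i\to V$ be continuous maps with $|\rho_n|\le\delta$. Then some $\mathbf w=(w_n)\in\prod_iU_i$ satisfies
\begin{equation}\label{system}
B(w_n)=A(w_{n+1})+\rho_n(\mathbf w)\qquad\text{for all }n.
\end{equation}
The same holds for a finite concatenation, with indices taken modulo its length.
\end{lemma}

\begin{proof}
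Fix a position and write $x=x_j$, $z=z_j$ and $w^0=x-z$. Let $L$ be the direction space of the face $\BR(z)$, and $\pi_L$ the orthogonal projection onto it. For $w\in H$ near $w^0$ put
\[
x'=x+\pi_L(w-w^0),\qquad z'=x'-w=z-(\mathrm{id}-\pi_L)(w-w^0).
\]
Since $x\in\ri\BR(z)$, we have $x'\in\BR(z)$. The vector $z'$ is orthogonal to $L$ and close to $z$. So $\langle z',\cdot\rangle$ is constant on $\BR(z)$ and larger at all other vertices of $X$. Hence $x'\in\BR(x'-w)$, which is the optimality condition for $x'=\Pi(w)$. Consequently
\[
\Pi(w^0)=x_j,\qquad A(w^0)=z_j,\qquad B(w^0)=z_{j+1},
\]
and near $w^0$ we have $\Pi(w)\in x+L$ and $A(w)\perp L$. For $j=0$ we have $L=V$, so $A$ vanishes near $w^0$.

Suppose that $B(w)=B(w')$ for $w,w'$ near $w^0$. Taking the inner product with $\Pi(w)-\Pi(w')\in L$ and using \eqref{mono}, we get $\Pi(w)=\Pi(w')$. Then $A(w)=A(w')$, so $w=w'$. By invariance of domain, $B$ maps every small closed ball centered at $w^0$ homeomorphically onto a neighborhood of $z_{j+1}$.

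Along each loop choose such balls one after another, with radii at most $\nu/2$. Take the first so small that $A$ vanishes on it. Given a ball $U$, take the next ball $U'$ so small that
\begin{equation}\label{cover}
A(U')\subset\operatorname{int}B(U).
\end{equation}
Since every loop ends with $z_\ell=0$, inclusion \eqref{cover} also holds when $U$ is the last ball of any loop and $U'$ is the first ball of any loop. There are finitely many pairs $(U,U')$. So there is $\delta>0$ such that, for each of them, $B(U)$ contains the closed $\delta$-neighborhood of $A(U')$. The bound on $|\Pi(w)-x_j|$ holds because $\Pi$ is $1$-Lipschitz.

Now
\[
\mathbf w\mapsto\Big((B|_{U_n})^{-1}\big(A(w_{n+1})+\rho_n(\mathbf w)\big)\Big)_n
\]
is a continuous self-map of the compact convex set $\prod_iU_i$, with the product topology. By the Schauder--Tychonoff theorem it has a fixed point, and this point solves \eqref{system}.
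\end{proof}

\begin{proposition}\label{horseshoe}
Let $\mathcal L$ consist of $K\ge2$ loops, of lengths $\ell_1,\dots,\ell_K$, none of which is an initial segment of another. Let $\lambda>1$ solve $\sum_i\lambda^{-\ell_i}=1$. For every regularizer there is $a_0$ such that for $a>a_0$:
\begin{enumerate}[i)]
\item $h(F_a)\ge\log\lambda$ and FoReL is Li-Yorke chaotic;
\item if $\mathcal L$ contains $(b)$ and a loop of length two, there are trajectories of all periods.
\end{enumerate}
The same $a_0$ works for all continuous costs $\tilde c$ in some uniform neighborhood of $c$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{shadow} with $\nu$ so small that distinct flows occurring in $\mathcal L$ are more than $3\nu$ apart. Let $F_a$ be the map for the costs $\tilde c$, and put
\[
A_a(w)=\Pi_a(w)-w,\qquad B_a(w)=A_a(w)+\pi\tilde c(\Pi_a(w)),
\]
\[
\rho_n(\mathbf w)=(A_a-A)(w_{n+1})-(B_a-B)(w_n).
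\]
By Lemma \ref{prox}(ii), for all large $a$ and all $\tilde c$ close to $c$ we have $|\rho_n|\le\delta$, and $|\Pi_a-\Pi|\le\nu/2$ on the balls. Equation \eqref{system} now reads $B_a(w_n)=A_a(w_{n+1})$. By Lemma \ref{prox}(i), the points $y_n=aA_a(w_n)$ satisfy $Q(y_n)=\Pi_a(w_n)$, and hence $y_{n+1}=F_a(y_n)$.

Thus each concatenation of total length $n$ gives a fixed point of $F_a^n$ whose trajectory follows the concatenation within $\nu$. For fixed $a$ all these periodic orbits lie in a bounded set. The closure $\Lambda$ of their union is compact and satisfies $F_a(\Lambda)=\Lambda$. The trajectories of points of $\Lambda$ form a compact set $\widehat\Lambda\subset X^{\mathbb N}$, on which the shift is a factor of $F_a|_\Lambda$.

As no loop is an initial segment of another, different concatenations are different sequences of flows. The number of those of length $n$ is the coefficient of $\xi^n$ in $(1-\sum_i\xi^{\ell_i})^{-1}$, a series with radius of convergence $1/\lambda$. Any two of the corresponding trajectories are more than $\nu$ apart at some time before $n$. Therefore the shift on $\widehat\Lambda$ has entropy at least $\log\lambda$, and so does $F_a|_\Lambda$. A Li-Yorke pair of shift orbits gives a Li-Yorke pair of trajectories. So Theorem \ref{known}(i) completes the proof of (i).

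For (ii), let $(x',x'')$ be the loop of length two. Since $x'\ne b$, we have $v(x'')=-v(x')\ne0$, so $b,x',x''$ are distinct. The concatenation $(b,\dots,b,x',x'')$ of length $n\ge2$ contains $x''$ once, and therefore yields a trajectory of period $n$. The loop $(b)$ yields period one.
\end{proof}

\section{Behavior for large $a$}

\subsection{Closing an edge by a toll}\label{s:tolls}

In this subsection $b$ is interior and $G$ is a single block with more than one edge. Then $V$ is the space of circulations. Its orthogonal complement $V^\perp$ consists of the vectors $\nabla\psi$, where $\psi$ is a function on the vertices and $(\nabla\psi)_e=\psi(\text{head of }e)-\psi(\text{tail of }e)$. An edge lying on all paths would join $s$ to $t$ and be the only edge. Thus every edge is avoided by some path, and
\begin{equation}\label{nobridge}
\one_e\notin V^\perp\qquad\text{for all }e\in E.
\end{equation}

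Extend each $c_e$ to an increasing homeomorphism of $\mathbb R$, so that $\Phi$ is strictly convex and superlinear on $H$. For $\theta\in\mathbb R$, let $x^{e,\theta}$ be the minimizer of $\Phi(x)+\theta x_e$ on $H$. It is the unique point of $H$ with
\begin{equation}\label{toll}
c(x^{e,\theta})+\theta\one_e\in V^\perp .
\end{equation}
This is the equilibrium under a toll $\theta$ on $e$, when negative flows are permitted. Let $x^e$ minimize $\Phi$ on $\{x\in H:x_e=0\}$. By Lagrange multipliers, $x^e=x^{e,\theta_e}$ for some $\theta_e$, which we call the \emph{closing toll} of $e$. It is positive, because
\[
\theta_eb_e=\langle c(x^e)-c(b),x^e-b\rangle>0.
\]

The next lemma says that an edge cannot be closed more cheaply by tolling or subsidizing another edge.

\begin{lemma}\label{nogain}
Let $e,f\in E$ and $|\theta|\le\theta_f$. If $x^{e,\theta}_f\le0$, then
\[
x^{e,\theta}=x^f,\qquad|\theta|=\theta_f,\qquad\theta\one_e-\theta_f\one_f\in V^\perp.
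\]
\end{lemma}

\begin{proof}
Put $d=x^{e,\theta}-x^f\in V$ and $D=c(x^{e,\theta})-c(x^f)$. Then $d_f\le0$, and $D_g$ has the same sign as $d_g$ for every edge $g$. By \eqref{toll},
\[
u=D+\theta\one_e-\theta_f\one_f\in V^\perp.
\]
If $e=f$, then $0=\langle u,d\rangle=\langle D,d\rangle+(\theta-\theta_f)d_f$, and both terms are nonnegative. So $d=0$, and \eqref{nobridge} gives $\theta=\theta_f$.

Now let $e\ne f$. Then $u_f\le-\theta_f<0$, and $u_g=D_g$ for $g\ne e,f$. Hence
\begin{equation}\label{signs}
\operatorname{sgn}(u_g)\,d_g=|d_g|\qquad\text{for all }g\ne e.
\end{equation}
Write $u=\nabla\psi$. Let $I_g$ be the interval between the values of $\psi$ at the ends of $g$, closed on the left and open on the right. Its length is $|u_g|$.

We claim that $I_f\subset I_e$. Otherwise take $\tau\in I_f\setminus I_e$, and let $u^\tau\in V^\perp$ be the gradient of the indicator of $\{\psi>\tau\}$. Its coordinate at $g$ is $\operatorname{sgn}u_g$ if $\tau\in I_g$, and zero otherwise. By \eqref{signs},
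\[
0=\langle u^\tau,d\rangle=\sum_{g:\ \tau\in I_g}|d_g|.
\]
An edge $g\ne f$ in this sum would have $D_g=u_g\ne0$, and so $d_g\ne0$. Thus there is no such edge, and $u^\tau=-\one_f$, contrary to \eqref{nobridge}. The claim follows, and with it
\begin{equation}\label{chain}
|u_e|\ge|u_f|\ge\theta_f\ge|\theta|.
\end{equation}

From $\langle u,d\rangle=0$ and \eqref{signs} we get $u_ed_e\le0$. If $d_e\ne0$, then $u_e$ and $D_e$ have opposite signs, so $|\theta|=|u_e-D_e|>|u_e|$, contrary to \eqref{chain}. Hence $d_e=0$. Now $\langle u,d\rangle=0$ and \eqref{signs} give $d=0$. So $u=\theta\one_e-\theta_f\one_f$, and \eqref{chain} gives $|\theta|=\theta_f$.
\end{proof}

\begin{lemma}\label{twoloop}
An unbalanced block has a loop $(x',x'')$ with $x'\ne b$.
\end{lemma}

\begin{proof}
Let $\theta$ be the least closing toll, and let $e$ be any edge with $\theta_e=\theta$. Denote by $S_e$ the set of edges that lie on exactly the same paths as $e$. Equivalently, $g\in S_e$ when $x_g=x_e$ throughout $H$.

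If $x^e_g\le0$, then Lemma \ref{nogain} gives $x^e=x^g$ and $\one_e-\one_g\in V^\perp$. So $x_e-x_g$ is constant on $H$ and vanishes at $x^e$, which means that $g\in S_e$. Therefore
\begin{equation}\label{facet}
x^e\text{ vanishes on }S_e\text{ and is positive on }E\setminus S_e.
\end{equation}
It follows that $x^e$ lies in the relative interior of $\{x\in X:x_e=0\}=\BR(\theta\pi\one_e)$.

Put $x'=x^{e,-\theta}$ and $x''=x^e$. If $x'$ is positive, then $x'\in\ri X$, and \eqref{toll} gives
\[
v(x')=\theta\pi\one_e=-v(x'')\ne0.
\]
Then $(x',x'')$ is the required loop. It remains to show that the block is balanced if $x'_f\le0$ for some $f$.

In that case Lemma \ref{nogain} gives $x'=x^f$, $\theta_f=\theta$ and $\one_e+\one_f\in V^\perp$. In particular $f\ne e$, and \eqref{facet} holds for $f$ as well. The sum $x_e+x_f$ is constant on $X$. It is at least $1$ on a path through $e$, and at most $1$ on a path avoiding $e$. So every path uses exactly one of $e$ and $f$.

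Call a vertex or an edge \emph{shared} if it lies on a path through $e$ and also on a path through $f$. Decomposing $x^e$ and $x^f$ into paths and using \eqref{facet}, we see that every edge outside $S_e\cup S_f$ is shared. Call a vertex \emph{early} if a path reaches it before using $e$ or $f$. This does not depend on the path. Indeed, by acyclicity, the initial part of one path through a vertex and the final part of another again form a path.

The source is shared and early. Let $o$ be the last shared early vertex in a topological order; clearly $o\ne t$. Let $g$ and $g'$ be the edges by which a path through $e$ and a path through $f$, respectively, leave $o$. If $g$ were shared, it would differ from $e$ and $f$, so its head would be a later shared early vertex. Hence $g\in S_e$, and likewise $g'\in S_f$. Thus every path visits $o$. Since $G$ is a single block, $o=s$.

So $s$ is the only shared early vertex, and $g,g'$ are the only edges leaving it. The same argument with the edges reversed shows that $t$ is the only shared vertex that is not early. A shared edge would have to start at $s$, so there is none. Hence $E=S_e\cup S_f$, and $S_e,S_f$ are two internally disjoint paths.

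Finally, $x^e=\one_{S_f}$ and $x^f=\one_{S_e}$, while $c(x^e)+c(x^f)\in V^\perp$ by \eqref{toll}. Taking the inner product with $\one_{S_e}-\one_{S_f}\in V$ gives \eqref{balance}.
\end{proof}

\subsection{The dichotomy}

We can now prove the main result. Recall that $\varphi=\frac{1+\sqrt5}2$.

\begin{theorem}\label{main}
Consider a network with continuous strictly increasing costs and an interior Nash flow. Let $k$ be the number of its unbalanced blocks.
\begin{enumerate}[i)]
\item If $k\ge1$, then for every regularizer there is $a_0$ such that, for all $a>a_0$, FoReL has trajectories of all periods, is Li-Yorke chaotic, and satisfies $h(F_a)\ge\log\varphi$. The same $a_0$ works for all continuous costs in some uniform neighborhood of $c$.
\item For every regularizer, $\liminf_{a\to\infty}h(F_a)\ge k\log\varphi$.
\item If $k=0$, then there is a regularizer such that, for every $a>0$, all trajectories converge to orbits of period one or two, there are no Li-Yorke pairs, and $h(F_a)=0$.
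\end{enumerate}
\end{theorem}

\begin{proof}
The polytope $X$, the map $v$ and the faces $\BR(z)$ split as products over the blocks. So a choice of one loop of length $n$ in each block gives a loop of $G$.

For (i), take the loop of Lemma \ref{twoloop} in one unbalanced block, and play the equilibrium twice in the others. Apply Proposition \ref{horseshoe} to this loop and $(b)$. The equation $\lambda^{-1}+\lambda^{-2}=1$ gives $\lambda=\varphi$.

For (ii), concatenate the loops of lengths one and two in an unbalanced block. By the Fibonacci recursion this gives at least $\varphi^{n-1}$ loops of length $n$. So $G$ has at least $\varphi^{k(n-1)}$ loops of length $n$, and Proposition \ref{horseshoe} yields $\liminf_a h(F_a)\ge\frac{n-1}{n}k\log\varphi$ for every $n\ge2$.

For (iii), we construct a regularizer adapted to the costs, and then use the symmetry argument applied to identical links in \cite{source}. Single edges play no role. In the $i$-th remaining block, let $\xi_i$ be the flow on $P_i$, and let $\Gamma_i(\xi_i)$ be the cost of $P_i$ minus the cost of $P_i'$. The function $\Gamma_i$ is strictly increasing, and \eqref{balance} says that $\Gamma_i(0)=-\Gamma_i(1)$. Hence $\iota_i=\Gamma_i^{-1}\circ(-\Gamma_i)$ is a decreasing involution of $[0,1]$.

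Write $\logit\xi=\log\frac{\xi}{1-\xi}$. Let $\omega_i$ be a primitive of the increasing function $-\logit\circ\,\iota_i$, extended to $[0,1]$ by its limits. Then
\[
R(p)=\sum_Pp_P\log p_P+\sum_i\omega_i(\xi_i(p))
\]
is a regularizer. Among distributions with given marginals the product has the largest Shannon entropy. So $r=\sum_ir_i(\xi_i)$, where $r_i'=\logit-\logit\circ\,\iota_i$. This derivative is an increasing homeomorphism of $(0,1)$ onto $\mathbb R$, and $r_i'\circ\iota_i=-r_i'$.

In the coordinates $u_i=\langle y,\one_{P_i}-\one_{P_i'}\rangle$, the map $F_a$ is the product of the maps
\[
u\mapsto u-\chi_i(u),\qquad\chi_i(u)=-a\,\Gamma_i\big((r_i')^{-1}(-u)\big).
\]
Each $\chi_i$ is odd, bounded and strictly increasing. The map $T(u)=\chi_i(u)-u$ has the same second iterate as $u-\chi_i(u)$, and it preserves $[-C,C]$ for every $C\ge\sup|\chi_i|$. If $T(u)=u'$ and $T(u')=u$, then $\chi_i(u)=u+u'=\chi_i(u')$, so $u=u'$. By Theorem \ref{known}(ii), every orbit of $T$ converges. Hence every orbit of $F_a^2$ converges.

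All recurrent points of $F_a$ therefore have period at most two, and the variational principle gives $h(F_a)=0$. Finally, suppose that two trajectories satisfy $\liminf|x_n-x_n'|=0$. Since $Q$ is injective here, the underlying orbits of $F_a$ have the same limit along the even or along the odd times. By continuity they do along both, so $|x_n-x_n'|\to0$.
\end{proof}

The stability in part (i) lets us increase the demand even when this changes the shape of the costs.

\begin{corollary}
Let the cost of each edge be a polynomial of degree $d\ge1$ in its load, with leading coefficient $\alpha_e>0$. Suppose that the game with costs $\alpha_ex^d$ has an interior Nash flow and an unbalanced block. Then, for every regularizer, every learning rate $\varepsilon>0$ and all sufficiently large demands $N$, FoReL has trajectories of all periods, is Li-Yorke chaotic and has entropy at least $\log\varphi$.
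\end{corollary}

\begin{proof}
Take $a=\varepsilon N^d$. The cost at load $Nx$, divided by $N^d$, tends to $\alpha_ex^d$ uniformly on $[0,1]$.
\end{proof}

Thus symmetry protects only two-way choices. Once a block offers three paths, no regularizer prevents chaos, whatever costs with an interior equilibrium are chosen.

\subsection{Equilibria with unused edges}\label{s:unused}

If $b$ is not interior, Theorem \ref{main} still applies to agents confined to $G_b$. We now show that chaos also occurs when all paths remain available. A bar denotes objects of the game on $G_b$, such as $\bar X,\bar H,\bar V,\bar\pi,\bar\Pi,\bar A,\bar B$.

\begin{theorem}\label{unused}
Suppose that $G_b$ has an unbalanced block, that the only cheapest paths at $b$ are those of $G_b$, and that $c_e'(b_e)$ exists and is positive for all edges of $G_b$. Let $R$ be finite on $\Delta$, with $r|_{\bar X}$ of class $\mathcal C^2$ near $b$. Then FoReL is Li-Yorke chaotic for all sufficiently large $a$.
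\end{theorem}

The assumption on $R$ holds for the usual entropic regularizers (Appendix \ref{s:app}).

\begin{proof}
Let $(x',x'')$ be the loop of $G_b$ used in Theorem \ref{main}(i). We will play it rarely, so that the unused paths keep falling behind.

\emph{Step 1: constants.} The vector $v(b)$ is orthogonal to $\bar V$. There is $\gamma>0$ with $\langle v(b),x-b\rangle\ge2\gamma\dist(x,\bar X)$ at the vertices of $X$, and hence, by convexity of the distance, on all of $X$. For $T>0$ put
\[
\mathcal N_T=\{\eta\in V\cap\bar V^\perp:|\eta-Tv(b)|\le\gamma T\}.
\]
For $\eta\in\mathcal N_T$ the function $\langle\eta,x-b\rangle$ vanishes on $\bar X$, and
\begin{equation}\label{penalty}
\langle\eta,x-b\rangle\ge\gamma T\dist(x,\bar X)\qquad\text{for }x\in X.
\end{equation}
Fix an integer $K\ge8\max|v|/\gamma$. Choose $0<\nu<|x''-b|/3$ and $\mu,C>0$ with the following properties. First, $|v(x)-v(b)|\le\gamma/2$ for $x\in X$ with $|x-b|\le\nu$. Second, the closed $\nu$-ball around $b$ in $\bar H$ lies in $\ri\bar X$. Third, on this ball $|\bar\pi v(x)|\ge\mu|x-b|$, and the gradient of $r|_{\bar X}$ is $C$-Lipschitz. Apply Lemma \ref{shadow} in $G_b$ to the loops $(b)$ and $(x',x'')$, obtaining balls and $\delta$.

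\emph{Step 2: shadowing.} For $w\in\bar H$ define
\[
\Pi_{a,\eta}(w)=\argmin_{x\in X}\Big(\tfrac12|\bar\pi(x-w)|^2+\langle\eta,x-b\rangle+\tfrac1ar(x)\Big).
\]
As in Lemma \ref{prox}, the point $x=\Pi_{a,\eta}(w)$ depends continuously on $(w,\eta)$ and satisfies $x=Q(a(\bar\pi(x-w)+\eta))$. The function $r$ is now bounded. So comparison with $\bar\Pi(w)$ and \eqref{penalty} show that $\Pi_{a,\eta}\to\bar\Pi$ as $a,T\to\infty$, uniformly on the balls and in $\eta\in\mathcal N_T$. Fix $T_0$ such that, for $a,T\ge T_0$ and all such $w,\eta$,
\begin{equation}\label{close}
|x-\bar\Pi(w)|\le\min\{\nu/2,\delta/3\},\qquad|v(x)-v(\bar\Pi(w))|\le\delta/3.
\end{equation}
From now on $a>\max\{T_0,2C/\mu\}$.

Let $(\hat x_n)$ be any infinite concatenation of the words $W_0=(b,\dots,b)$ and $W_1=(b,\dots,b,x',x'')$, both of length $K+2$. Let $U_n$ be the corresponding balls. Given $\mathbf w\in\prod U_n$, set $\eta_0=T_0v(b)$ and
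\[
x_n=\Pi_{a,\eta_n}(w_n),\qquad\zeta_n=\bar\pi(x_n-w_n),\qquad\eta_{n+1}=\eta_n+(\mathrm{id}-\bar\pi)v(x_n).
\]
By induction, $\eta_n\in\mathcal N_{T_0+n}$, and hence $|x_n-\hat x_n|\le\nu$ by \eqref{close}. Indeed, at most $2n/K$ of the flows $\hat x_0,\dots,\hat x_{n-1}$ differ from $b$, so
\[
|\eta_n-(T_0+n)v(b)|\le\sum_{j<n}|v(x_j)-v(b)|\le\frac{\gamma n}2+\frac{4n}K\max|v|\le\gamma n.
\]
By \eqref{close}, the continuous maps
\[
\rho_n(\mathbf w)=\big(\zeta_{n+1}-\bar A(w_{n+1})\big)-\big(\zeta_n+\bar\pi v(x_n)-\bar B(w_n)\big)
\]
are bounded by $\delta$. Lemma \ref{shadow} thus provides $\mathbf w$ with $\zeta_{n+1}=\zeta_n+\bar\pi v(x_n)$ for all $n$. Then $y_n=a(\zeta_n+\eta_n)$ is an orbit of $F_a$, and its trajectory $(x_n)$ follows $(\hat x_n)$ within $\nu$.

\emph{Step 3: long stays near $b$.} Suppose that $n_i\to\infty$ and $\hat x_n=b$ for $n_i\le n\le n_i+i$. We claim that $x_{n_i}\to b$. The $\zeta_n$ are bounded. So every subsequence has a further subsequence along which $(x_{n_i+j},a\zeta_{n_i+j})$ converges for each $j\ge0$, say to $(x_j^*,y_j^*)$. Then
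\[
|x_j^*-b|\le\nu,\qquad y^*_{j+1}=y_j^*+a\bar\pi v(x_j^*).
\]
By \eqref{penalty} and the definition of $Q$, the point $x_j^*$ lies in $\bar X$ and minimizes $\langle y_j^*,\cdot\rangle+r$ there. So $y_j^*=-\nabla(r|_{\bar X})(x_j^*)$. With $S=\sup_j|x_j^*-b|$ we obtain
\[
a\mu|x_j^*-b|\le|y_{j+1}^*-y_j^*|\le2CS\qquad\text{for all }j.
\]
Since $a\mu>2C$, this forces $S=0$, which proves the claim.

\emph{Step 4: a scrambled family.} Take an uncountable family of binary sequences, any two of which differ infinitely often. For such a sequence $(\beta_i)$, use $W_{\beta_i}$ as the word number $i^2$, and $W_0$ elsewhere. By Step 3, all the resulting trajectories tend to $b$ along one common sequence of times. Any two of them are at least $|x''-b|-2\nu>0$ apart infinitely often.
\end{proof}

\section{Entropy on parallel links}\label{s:entropy}

We return to the game of \cite{source}, with two linear links and equilibrium split $b\in(0,1)$. Let $q$ be the denominator of $b$ in lowest terms, with $q=\infty$ for irrational $b$. Define $\lambda_q\ge1$ by
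\[
\sum_{1\le\ell<q}\lambda_q^{-\ell}=1.
\]
Thus $\lambda_2=1$, $\lambda_3=\varphi$, and $\lambda_q$ increases to $\lambda_\infty=2$. The upper bound below relies on the closeness of MWU to a circle rotation, which was used in \cite{rotations} to find attracting periodic orbits.

\begin{theorem}\label{exact}
\leavevmode
\begin{enumerate}[i)]
\item For every regularizer, $\liminf_{a\to\infty}h(F_a)\ge\log\lambda_q$. If $b$ is rational, then $h(F_a)\ge\log\lambda_q$ for all large $a$.
\item For MWU, $h(F_a)\le\log\lambda_q$ for all large $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is trivial for $q=2$, so let $q>2$. In the coordinate of Section \ref{s:map}, a loop obeys $z_{j+1}=z_j+x_j-b$, with $x_j=0$ if $z_j>0$ and $x_j=1$ if $z_j<0$. For $1\le\ell<q$, let $x_0\in(0,1)$ be the fractional part of $\ell b$. Up to its first return to zero, $z_j$ stays in $(-b,1-b)$, and $z_j\equiv(\ell-j)b\pmod1$ for $j\ge1$. So the first return occurs at $j=\ell$. We get one loop of each length $\ell<q$, and their first flows are distinct. Apply Proposition \ref{horseshoe} to all of them if $q<\infty$, and to larger and larger finite subfamilies otherwise.

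For (ii), the map is $F(u)=u+a(\sigma(u)-b)$, where $\sigma(u)=1/(1+e^u)$. Equivalently,
\begin{equation}\label{rot}
F(u)=\begin{cases}u-ab+a\sigma(|u|),&u\ge0,\\u+a(1-b)-a\sigma(|u|),&u\le0.\end{cases}
\end{equation}
For $a>4$ it decreases on an interval $M=[-\kappa,\kappa]$ and increases on each side of it. Here $a\sigma(\kappa)(1-\sigma(\kappa))=1$, so $\tau=a\sigma(\kappa)$ lies in $(1,2)$ and $\kappa<\log a$. Put
\[
I=[F(\kappa),F(-\kappa)]=[-ab+\kappa+\tau,\ a(1-b)-\kappa-\tau].
\]
By \eqref{rot}, as $a\to\infty$,
\begin{equation}\label{gap}
F^2(\pm\kappa)=a(1-2b)\pm(\kappa+\tau)+o(1).
\end{equation}
So for large $a$ the interval $I$ contains both $M$ and the nonempty interval $J=(F^2(-\kappa),F^2(\kappa))$. The map $F$ sends $M$ onto $I$, and sends the two components of $I\setminus M$ into different components of $I\setminus J$. Thus $I$ is invariant. Each point of $I$ has one preimage in $M$ and at most one in $I\setminus M$, and points of $J$ have none in $I\setminus M$.

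Points outside $I$ move toward $I$ by at least $\frac a2\min\{b,1-b\}$ and cannot jump over it. Hence every orbit enters $I$, and $h(F)=h(F|_I)$. The variation of $F^n|_I$ is the integral over $I$ of the number of $n$-th preimages. This number is at most $2^n$, so Theorem \ref{known}(iii) gives $h(F)\le\log2$. This settles the case $q=\infty$.

Let $q<\infty$. Consider $u_0\in M$ and $u_1,\dots,u_{q-2}\in I\setminus M$ with $F(u_j)=u_{j-1}$. Outside $M$ we have $a\sigma(|u|)<2$, so \eqref{rot} gives $u_j\equiv u_0+jab+O(1)\pmod a$. Hence $|u_j|\ge a/q-O(\log a)$ for $j\ge1$, and the terms $a\sigma(|u_j|)$ are in fact $o(1)$. Since $qb$ is an integer,
\[
u_{q-2}\equiv a(1-2b)+u_0+o(1)\pmod a,
\]
uniformly over all such sequences. For large $a$ the right side lies in $J$, by \eqref{gap} and $\tau>1$. As $I$ is shorter than $a$, we get $u_{q-2}\in J$. So $u_{q-2}$ has no preimage in $I\setminus M$.

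Therefore, in a backward orbit in $I$, each visit to $M$ is followed by at most $q-2$ consecutive points outside $M$. A backward orbit of a given point is determined by the times of its visits to $M$. By induction, an integer $n$ has at most $\lambda_q^n$ compositions into parts smaller than $q$. Summing over the time of the first visit, we find that each point has at most $(n+1)\lambda_q^n$ preimages under $F^n|_I$. Theorem \ref{known}(iii) now gives $h(F)\le\log\lambda_q$.
\end{proof}

\begin{corollary}
The constants $\log\varphi$ and $k\log\varphi$ in Theorem \ref{main} cannot be increased.
\end{corollary}

\begin{proof}
Join in series $k$ copies of the two-link game with $b=1/3$. For MWU, the map $F_a$ is the product of $k$ copies of the map above. Its entropy is $k\log\varphi$ for all large $a$.
\end{proof}

A single block with many paths can force much more entropy.

\begin{proposition}
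Consider $m\ge3$ parallel links with costs $\alpha_ix$, where $\alpha_i>0$. For every regularizer and all large $a$ we have $h(F_a)\ge\frac{m-2}2\log2$.
\end{proposition}

\begin{proof}
After rescaling $a$ we may assume that $c_i(x)=x/b_i$. Let $S$ be a proper subset of the links with $\beta=\sum_{i\in S}b_i>1/2$. Put $x''_i=b_i/\beta$ on $S$ and $x_i''=0$ elsewhere, and let $x'=2b-x''$. Then $x'$ is positive, its cheapest links are exactly those of $S$, and $c(x')+c(x'')$ is a constant vector. So $(x',x'')$ is a loop, and different sets $S$ give different flows $x'\neq b$.

Two sets that differ only in the first link cannot both have weight $1/2$. So at least $2^{m-1}$ sets have weight other than $1/2$, and by complementation half of these have greater weight. We thus have $K\ge2^{m-2}-1$ loops of length two. Applying Proposition \ref{horseshoe} to them and $(b)$ gives $\lambda^2=\lambda+K\ge2^{m-2}$.
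\end{proof}

\section{Conclusion}

Among routing games with one source, one sink and an interior equilibrium, the choice of regularizer can prevent chaos at large scales exactly when all blocks are balanced. Each unbalanced block contributes at least $\log\varphi$ to the limiting entropy.

These conclusions are topological, and in this generality they cannot hold for almost every initial condition: for MWU on two links with rational $b$ and large $a$, almost every orbit tends to a periodic one \cite{rotations}. We leave open the classification for several source--sink pairs, where the proof of Lemma \ref{nogain} does not apply, and for the boundary equilibria not covered by Theorem \ref{unused}.

\appendix

\section{Regularity of entropic regularizers}\label{s:app}

We check the assumption of Theorem \ref{unused} for the Shannon regularizer, and for the Havrda-Charv\'at-Tsallis and R\'enyi regularizers of order $\alpha\in(0,1)$:
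\[
\sum_Pp_P\log p_P,\qquad\frac1{1-\alpha}\Big(1-\sum_Pp_P^\alpha\Big),\qquad\frac1{\alpha-1}\log\sum_Pp_P^\alpha.
\]
All three are finite on $\Delta$. Flows in $\bar X$ arise only from the face $\bar\Delta$ of distributions on the paths of $G_b$. On $\ri\bar\Delta$ each of these functions is smooth, with positive definite Hessian. At a relative boundary point of $\bar\Delta$, its derivative toward any point of $\ri\bar\Delta$ is $-\infty$.

For $x\in\ri\bar X$ the fiber $\{p:x(p)=x\}$ meets $\ri\bar\Delta$, so the minimizer of $R$ on this fiber lies in $\ri\bar\Delta$. By the implicit function theorem it depends smoothly on $x$. Hence $r|_{\bar X}$ is smooth on $\ri\bar X$, which contains $b$.

\end{document}
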